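# Characterizing the Query and Communication Complexity of Equilibria in Games Built from a Class of Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Katzman showed that approximate pure Nash equilibria of Lipschitz games can be hard to find with payoff queries, although several subclasses are known to be easy. We ask which restrictions on the payoffs make the problem easy. Let $\mathcal F$ be any class of *statistics*, that is, $[0,1]$-valued functions of the actions of a group of $n$ players. We consider games with a sufficiently large constant number of groups, whose payoffs are built from $\mathcal F$ by a constant number of rounds of averaging and Lipschitz combination.

For every $\mathcal F$, we show that the randomized query and communication complexities of $\epsilon$-well supported equilibria of these games both equal the fat-shattering dimension of $\mathcal F$. This holds up to a constant factor in $\epsilon$ and a factor polynomial in $n$, $1/\epsilon$ and the number of actions. For $O(1/n)$-Lipschitz statistics and a fixed number of actions, approximate pure equilibria can be found with a number of queries independent of $n$ exactly when the dimension is bounded at every scale. If the class is also closed under renaming players, this happens exactly when its statistics can be estimated by polling constantly many players. Finally, we bound the complexity of binary-action Multi-Lipschitz games from both sides in terms of the individual influences.

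## 1 Introduction

In a $\lambda$-Lipschitz game, no player can move another player's payoff by more than $\lambda$ by changing her own action. Azrieli and Shmaya [2] proved that such a game, with $N$ players and $m$ actions, has an $\epsilon$-approximate Nash equilibrium in pure strategies whenever $\epsilon\ge\lambda\sqrt{8N\log 2mN}$. Goldberg and Katzman [14] showed that this equilibrium may be hard to locate. An algorithm with black-box access to the payoffs can need a number of queries exponential in $N\lambda/\epsilon$.

Lower bounds of this kind use payoff functions designed for the purpose. In a model of a market or an election, payoffs respond to the crowd through a limited repertoire of quantities, such as prices, vote shares or congestion levels. One would like to tell from the repertoire alone whether equilibrium is within reach:

> *Which restrictions on the players' payoff functions make approximate equilibria easy to find?*

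One general sufficient condition is known. Few queries suffice when the payoffs have a concise representation [17], and [14] accordingly separates concisely represented Lipschitz games from unrestricted ones. For the classes in between, some structure might let an algorithm reach an equilibrium while most of the game remains unknown, as happens in potential games. We show that no substantial saving is possible when each payoff function is built freely, by a few simple operations, from a given repertoire. Finding an equilibrium is then essentially as hard as learning the payoffs, both for a central algorithm and for a decentralized process.

### 1.1 Prior Work

For unrestricted games, Babichenko [3] proved an exponential query lower bound for well supported equilibria, building on Hirsch, Papadimitriou and Vavasis [22]. Chen, Cheng and Tang [8] and Rubinstein [26] extended it to approximate equilibria. Hart and Mansour [20] related communication complexity to the convergence time of uncoupled dynamics, and Babichenko and Rubinstein [4] proved an exponential communication bound for approximate equilibria. Göös and Rubinstein [19] sharpened the underlying path-following bound. Each of these works constructs its own hard payoff functions, so its bound need not apply to a prescribed class.

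For Lipschitz games, the lower bound of [14] is obtained by replacing each player of a general game with a population. At fixed $\epsilon$ it does not grow with $N$ when $\lambda=O(1/N)$, and [14] singles out this range as open. The same authors prove PPAD-completeness for Lipschitz polymatrix games with larger $\lambda$ [15]. For binary actions and $\lambda=1/N$, Goldberg, Marmolejo-Cossío and Wu [16] reach regret close to $1/8$ with $O(\log N)$ queries.

Arbitrarily small regret is known to be attainable for particular repertoires. These include anonymous games [11, 18], games with one common statistic of bounded influence (Kearns and Mansour [23]), and games with boundedly many common linear aggregators (Cummings et al. [10]). Our model follows the summarization games of [23], but lets every player respond to her own statistics, which are unknown to the algorithm.

### 1.2 Our Contributions

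Our main result, Theorem 3, applies to every class $\mathcal F$ of statistics. It shows that well supported equilibria of the games built from $\mathcal F$ (Definition 1) need $\Omega(d)$ queries and $d/\mathrm{polylog}\,d$ bits of communication. Here $d$ is the fat-shattering dimension [24], the parameter that governs the sample complexity of learning $\mathcal F$ [1]. For Lipschitz statistics the bounds extend to ordinary approximate equilibria with smaller regret. They are matched, up to polynomial factors and a constant change of scale, by an upper bound that follows the method of Goldberg and Roth [17]. In this model their conciseness condition is therefore necessary as well as sufficient (Corollary 1).

The obstacle in the lower bound is that dimension controls $\mathcal F$ only on the shattered profiles, while an equilibrium could lie anywhere. We read the values that the class takes at an arbitrary profile as a purported *long code* [5], and let the payoffs run a dictatorship test [21] with self-correction [7]. This turns every group of players into a register holding one of $d$ names. We then show that a constant number of such registers can be made to follow a hidden path.

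Theorem 4 concerns $O(1/n)$-Lipschitz statistics and a fixed number of actions. It determines when the number of queries can be independent of the number of players. In that case a single deterministic algorithm, which need not know $\mathcal F$, finds approximate pure equilibria by solving boundedly many population games. For classes closed under renaming players, the criterion is that a constant-size poll estimates each statistic. Section 3.3 applies Theorem 3 to the Multi-Lipschitz games of [14].

These results do not cover classes defined by a relation between different players' payoffs, such as zero-sum or potential games. The absolute constants are very large, and the upper bound in Theorem 3 is not computationally efficient. Some technical proofs are deferred to the appendix.

## 2 Preliminaries

We adopt the following conventions.

- There are $N$ players in groups of $n$, and each has the action set $[m]$, with $m\ge2$.
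- The letters $i$, $j$ and $k$ index players, actions and groups.
- Pure and mixed profiles are written $\mathbf a$ and $\mathbf p$. A function evaluated at a mixed profile means its expectation.
- Payoffs lie in $[0,1]$, accuracy parameters lie in $(0,1]$, and $\log$ has base $2$.

### 2.1 The Game Model

Write $u_i(j,\mathbf p_{-i})$ for the payoff of action $j$ to player $i$. A mixed profile is an *$\epsilon$-approximate Nash equilibrium* ($\epsilon$-ANE) if no player can gain more than $\epsilon$ by deviating. It is *$\epsilon$-well supported* ($\epsilon$-WSNE) if every action played with positive probability is within $\epsilon$ of a best response. A pure $\epsilon$-WSNE is an *$\epsilon$-PNE*, so lower bounds for WSNEs also apply to PNEs.

A *statistic* is a function $f:[m]^n\to[0,1]$. It is *$\lambda$-Lipschitz* if changing one coordinate changes it by at most $\lambda$.

**Definition 1 (Games Built from a Class).** Let $\mathcal F$ be a nonempty class of statistics, and take $r$ groups of $n$ players, so that $N=rn$.

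- $\mathcal F^{[0]}$ consists of the functions on $[m]^N$ obtained by applying a member of $\mathcal F$ to one group.
- $\mathcal F^{[s+1]}$ consists of all convex combinations of functions $\psi(g_1,\dots,g_r)$, where $g_1,\dots,g_r\in\mathcal F^{[s]}$ and $\psi:[0,1]^r\to[0,1]$ is $1$-Lipschitz in the maximum norm.
- $\mathcal G_r(\mathcal F)$ consists of the games in which, for all $i$ and $j$, we have $u_i(j,\mathbf a_{-i})=g_{ij}(j,\mathbf a_{-i})$ for some $g_{ij}\in\mathcal F^{[r]}$.

We treat $r$ as a constant. Note that $\mathcal F^{[s]}\subseteq\mathcal F^{[s+1]}$, and that $\lambda$-Lipschitz statistics yield $\lambda$-Lipschitz games.

Some closure of this kind is needed for dimension to imply hardness. The functions that vanish within distance one of a fixed profile have exponential dimension. Yet that profile is an equilibrium whenever all payoffs are taken directly from this class.

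### 2.2 The Query and Communication Models

A *query* specifies a pure profile and returns all $N$ payoffs exactly. In the *communication* model, each player knows only her own payoff function. The players broadcast bits, and each finally outputs her own strategy. In both models $\mathcal F$ is known, and randomized procedures must succeed with probability at least $2/3$.

Our communication bound uses the following result on End-of-Line.

**Theorem 1 ([19]).** *There are a finite alphabet $\Sigma$, a function $g:\Sigma^2\to\{0,1\}$ and, for all large $D$, a digraph $H$ on $[D]$ of degree $O(1)$, for which the following problem needs $D/\mathrm{polylog}\,D$ bits of randomized communication. Alice and Bob each hold one symbol per edge of $H$, and an edge is present if $g$ maps its two symbols to $1$. They must find a defect of the graph of present edges. Vertex $1$ is a defect if its (in-degree, out-degree) pair is not $(0,1)$. Any other vertex is a defect if its pair is neither $(0,0)$ nor $(1,1)$.*

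### 2.3 The Fat-Shattering Dimension

**Definition 2.** The class $\mathcal F$ *$\gamma$-shatters* profiles $(\mathbf s^t)_{t\in T}$ if there are levels $b_t$ such that every $\sigma\in\{\pm1\}^T$ has some $f_\sigma\in\mathcal F$ with
$$\sigma_t\,(f_\sigma(\mathbf s^t)-b_t)\ge\gamma\qquad\text{for all }t\in T.$$
The largest such $|T|$ is denoted $\mathrm{fat}_\gamma(\mathcal F)$.

For any two shattered profiles, some member of $\mathcal F$ differs on them by at least $2\gamma$.

An *$\eta$-cover* of a class on a set of profiles is a family of $[0,1]$-valued functions such that each member of the class is within $\eta$ of one of them on the whole set.

**Theorem 2 ([1]).** *On any $q$ profiles, $\mathcal F$ has an $\eta$-cover $\mathcal C$ with $\log|\mathcal C|=O\big((1+\mathrm{fat}_{\eta/4}(\mathcal F))\log^2(2q/\eta)\big)$.*

**Lemma 1 (Appendix A).** *On any $q$ profiles, $\mathcal F^{[r]}$ has an $\eta$-cover $\mathcal C$ with*
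$$\log|\mathcal C|\le(1+\mathrm{fat}_{\eta/8}(\mathcal F))\,(\log(4q)/\eta)^{O_r(1)}.$$

## 3 Results

The results fall into three parts.

- Section 3.1 proves Theorem 3, which ties query and communication complexity to dimension.
- Section 3.2 proves Theorem 4, on query complexity independent of the number of players.
- Section 3.3 derives Corollary 2, on Multi-Lipschitz games.

### 3.1 The Complexity of an Arbitrary Class

**Theorem 3 (Main Result).** *There are absolute constants $r_0$ and $C$ such that the following hold for all $n,m,\epsilon$ and every class $\mathcal F$ of statistics.*

*(i) Let $r\ge r_0$ and $d=\mathrm{fat}_{C\epsilon}(\mathcal F)\ge C$. Finding an $\epsilon$-WSNE in $\mathcal G_r(\mathcal F)$ requires $\Omega(d)$ queries, and it requires $d/\mathrm{polylog}\,d$ bits of communication. If the statistics are $\lambda$-Lipschitz, the same bounds hold for $\frac{\epsilon^2}{8N\lambda}$-ANEs.*

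*(ii) For every $r\ge1$, an $\epsilon$-WSNE in $\mathcal G_r(\mathcal F)$ can be found with*
$$(1+\mathrm{fat}_{\epsilon/100}(\mathcal F))\,(Nm/\epsilon)^{O_r(1)}$$
*queries, or with that many bits. If the statistics are $\lambda$-Lipschitz and $\epsilon\ge\lambda\sqrt{8N\ln(20mN)}$, the same bound holds for $\epsilon$-PNEs.*

Part (i) rests on two lemmas. Lemma 2 follows a path using $K=10^8$ unreliable registers, and Lemma 3 makes a register out of any shattered set. We take $r_0=2K$.

#### Following a line

A *line instance* is a digraph on a finite set $V$ with in- and out-degrees at most $1$, no cycle of length below $20$, and an *origin* $o$ of in-degree $0$. An *end* is a vertex of out-degree $0$, or a vertex other than $o$ of in-degree $0$. Let $Sv$ and $Pv$ be the successor and predecessor of $v$, each taken to be $v$ if it does not exist.

A *card* is an element of $V^6$, and a *window* is an element of $V^5$. The *true card* of $v$ is
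$$(P^2v,\;Pv,\;v,\;Sv,\;S^2v,\;S^3v).$$
A card *supports* the window formed by its first five entries and the window formed by its last five. A window $W'$ *follows* $W$ if the first four entries of $W'$ are the last four of $W$. Given $K$ cards, the *weight* $w(W)$ is the fraction of them that support $W$.

For $k\in[K]$ and $0\le s\le4$, put
$$\theta_{k,s}=0.6+\frac{s+k/K}{20}.$$
For any function $w:V^5\to[0,1]$, define
$$Q_k=\{W:w(W)\ge\theta_{k,0}\},\qquad e_k=\big|\{s\in[4]:\max w\ge\theta_{k,s}\}\big|.$$
If exactly one $W\in Q_k$ is followed by all other members of $Q_k$, let $F_k(w)$ be entry number $e_k+1$ of $W$. Otherwise let $F_k(w)=o$.

Thus strong agreement among the cards moves the registers forward, weaker agreement moves them backward, and disagreement sends them to the origin. This pattern is borrowed from [22], and the staggered thresholds resemble the sampling technique of [9]. As in Pure-Circuit [12] and its oracle version [6], we assume nothing about a register whose instruction is ambiguous.

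**Lemma 2.** *Let $c_1,\dots,c_K$ be independent random cards with weight function $w$. Say that $k$ is forced to $v$ if $\Pr[F_k(w)=v]\ge2/3$. Suppose that whenever $k$ is forced to $v$, the card $c_k$ is almost surely the true card of $v$. Then some $k$ is forced to a vertex within distance $8$ of an end.*

*Proof.* Let $\bar w=\mathbb E w$, $y=\max\bar w$ and $x_k=F_k(\bar w)$. Below, $Q_k$ and $e_k$ refer to $\bar w$.

**Most registers are forced.** Each card supports at most two windows, so independence gives
$$\mathbb E\sum_W(w(W)-\bar w(W))^2\le 2/K.$$
Hence $\|w-\bar w\|_\infty\le1/2000$ with probability at least $2/3$.

Call $k$ *stable* if no $\theta_{k,s}$ is within $1/2000$ of a value of $\bar w$. Since $\sum_W\bar w(W)\le2$, at most three windows have $\bar w(W)\ge0.59$. The thresholds are spaced $1/(20K)$ apart, so at most $3(K/50+1)\le K/10$ indices are unstable. Every stable $k$ is forced to $x_k$, and therefore holds the true card of $x_k$.

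The true cards of two adjacent vertices support a common window. Consequently:

$(*)$ If the $x_k$ take only one value, or only two adjacent values, then $y\ge0.9$.

If $y\le0.6$, then every $x_k$ equals $o$, contradicting $(*)$. So $y>0.6$.

**The heavy windows.** Call $W$ *heavy* if $\bar w(W)>0.6$. A heavy window is supported by more than $K/2$ stable indices. Any two heavy windows are therefore the two windows of one true card.

Choose $W^*$ with $\bar w(W^*)=y$, and a stable index whose card supports it. Let $x$ be the vertex to which that index is forced. Suppose, for a contradiction, that no end is within distance $8$ of $x$.

Number the vertices within that distance by consecutive integers along the line. If $o$ is among them, give it the number $0$ and let negative integers also denote $o$. Write $W(v)=(v-1,\dots,v+3)$. The true card of a vertex $v$ near $x$ has windows $W(v-1)$ and $W(v)$. The second follows the first, and the first does not follow the second.

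We have $W^*=W(v^*)$ for some $v^*\in\{x-1,x\}$. Only the true cards of $v^*$ and $v^*+1$ can support $W^*$. Hence there is at most one other heavy window, namely $W(v^*-1)$ or $W(v^*+1)$. Whenever $\theta_{k,0}\le y$, it follows that
$$x_k=v_k-1+e_k,$$
where $v_k\in\{v^*-1,v^*\}$ is nondecreasing in $k$. When $\theta_{k,0}>y$, we have $x_k=o$.

**Case $y\ge0.65$.** The displayed formula applies to every $k$. The sequence $e_k$ is nonincreasing and takes at most two consecutive values. Since $v_k$ moves in the opposite direction, $v_k+e_k$ also takes at most two consecutive values. By $(*)$, $y\ge0.9$, so every $e_k$ is $4$. Then every $x_k$ is $v^*+2$ or $v^*+3$. This is impossible, because $x\in\{v^*,v^*+1\}$ is one of the $x_k$.

**Case $y<0.65$.** Every $e_k$ is $0$, so every $x_k$ is $o$, $v^*-2$ or $v^*-1$. As $x\in\{v^*,v^*+1\}$ is one of them, we must have $x=o$ and $v^*\le0$. Then every $x_k$ equals $o$, contradicting $(*)$. ∎

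#### Decoding an arbitrary profile

Let $\Phi$ be a real function on a product $T_1\times\dots\times T_K$ of finite sets. Write it as a linear combination of products $\chi_1(t_1)\cdots\chi_K(t_K)$ of $\pm1$-valued functions, and let $\|\Phi\|$ be the least possible sum of absolute coefficients. This norm is submultiplicative. A $[-1,1]$-valued function of a single variable has norm at most $1$.

**Lemma 3.** *Let $\mathcal F$ $\gamma$-shatter $(\mathbf s^t)_{t\in T}$. Every $\mathbf a\in[m]^n$ can be assigned a random element $\mathrm{name}(\mathbf a)\in T$, taking at most two values, with the following properties.*

1. *$\mathrm{name}(\mathbf s^t)=t$ with probability $1$.*
2. *Let $r\ge2K$, and let $K$ groups each be equipped with such an assignment. If $\|\Phi\|\le B$ and the names are drawn independently, then*
$$\frac12+\frac{\gamma}{126KB}\,\mathbb E\,\Phi\big(\mathrm{name}(\mathbf a^1),\dots,\mathrm{name}(\mathbf a^K)\big),$$
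*as a function of the groups' profiles $\mathbf a^1,\dots,\mathbf a^K$, belongs to $\mathcal F^{[2]}$.*

*Proof.* Let $\mathrm{clip}$ denote truncation to $[-1,1]$. For $\sigma\in\{\pm1\}^T$, put
$$h_{\mathbf a}(\sigma)=\mathrm{clip}\left(\frac{f_\sigma(\mathbf a)-f_{-\sigma}(\mathbf a)}{2\gamma}\right).$$
This function of $\sigma$ is odd for every $\mathbf a$, and it equals $\sigma_t$ when $\mathbf a=\mathbf s^t$.

Let $\sigma,\sigma'$ be independent and uniform, and let $\omega$ have independent $\pm1$ coordinates of mean $1/2$. For $\chi:T\to\{\pm1\}$, Fourier expansion gives
$$\tau(\mathbf a):=\mathbb E\big[h_{\mathbf a}(\sigma)h_{\mathbf a}(\sigma')h_{\mathbf a}(\sigma\sigma'\omega)\big]=\sum_{U\subseteq T}2^{-|U|}\,\hat h_{\mathbf a}(U)^3,$$
$$\rho_\chi(\mathbf a):=\mathbb E\big[h_{\mathbf a}(\sigma)h_{\mathbf a}(\sigma\chi)\big]=\sum_{U\subseteq T}\hat h_{\mathbf a}(U)^2\prod_{t\in U}\chi(t).$$
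Each product inside an expectation is a $(3/\gamma)$-Lipschitz function of at most six statistics. Hence $\frac12+\frac\gamma3\tau$ and $\frac12+\frac\gamma3\rho_\chi$ belong to $\mathcal F^{[1]}$.

Suppose $\tau(\mathbf a)>0.45$. By Parseval's identity, some $U$ has $2^{-|U|}\hat h_{\mathbf a}(U)>0.45$. Oddness excludes $U=\emptyset$. So $U=\{t\}$ and $\hat h_{\mathbf a}(\{t\})>0.9$, for a unique $t$. For every $\chi$ we then have
$$\chi(t)\rho_\chi(\mathbf a)>0.81-0.19>\tfrac12,$$
and thus $\mathrm{clip}(2\rho_\chi(\mathbf a))=\chi(t)$.

Let $\alpha(\mathbf a)$ be $20\tau(\mathbf a)-9$ truncated to $[0,1]$, and fix a default $t_0\in T$. Let $\mathrm{name}(\mathbf a)$ be the above $t$ with probability $\alpha(\mathbf a)$, and $t_0$ otherwise. Property 1 holds because $\tau(\mathbf s^t)=1/2$.

For every profile $\mathbf a$ we now have the exact identity
$$\mathbb E\,\chi(\mathrm{name}(\mathbf a))=\alpha(\mathbf a)\,\mathrm{clip}(2\rho_\chi(\mathbf a))+(1-\alpha(\mathbf a))\,\chi(t_0).$$
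The right side is $42$-Lipschitz in $(\tau,\rho_\chi)$, so it is a $(126/\gamma)$-Lipschitz function of two members of $\mathcal F^{[1]}$. Therefore
$$\frac12\pm\frac{\gamma}{126K}\prod_{k=1}^K\mathbb E\,\chi_k(\mathrm{name}(\mathbf a^k))\in\mathcal F^{[2]}.$$
Taking convex combinations gives property 2. ∎

We now combine the two lemmas. Half of the groups hold vertices, and the other half report on the neighborhoods of those vertices. Having one party report its local input in this way follows [4].

*Proof (Theorem 3(i)).* Put $B=3^{36K^2}$ and $\beta=1/(126KB)$. Take $C\ge4/\beta$ sufficiently large, and let $\gamma=C\epsilon$.

Consider a line instance on $V$, a set $\mathcal M$ of *messages*, and maps
$$\mathrm{msg}:V\to\mathcal M,\qquad \mathrm{card}:\mathcal M\to V^6,$$
such that $\mathrm{card}(\mathrm{msg}(v))$ is the true card of $v$. Suppose that $|V|,|\mathcal M|\le d$.

**The game.** Use groups $A_1,\dots,A_K$ and $B_1,\dots,B_K$, and give any other players constant payoffs. Apply Lemma 3 with $T=V$ for each $A_k$ and with $T=\mathcal M$ for each $B_k$. These choices depend only on $\mathcal F$, $\gamma$, $V$ and $\mathcal M$.

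A profile determines a random *instruction* for each group.

- The instruction of $B_k$ is $\mathrm{msg}$ applied to the name of $A_k$.
- Let $c_k$ be $\mathrm{card}$ applied to the name of $B_k$, and let $w$ be the weight function of $c_1,\dots,c_K$. The instruction of $A_k$ is $F_k(w)$.

If $I$ is the instruction of the group containing player $i$, set
$$u_i(j,\mathbf a_{-i})=\tfrac12+\beta\gamma\,\Pr\big[s^I_i=j\big].$$
No group's instruction depends on its own actions.

**Claim.** *This game belongs to $\mathcal G_r(\mathcal F)$.*

By Lemma 3, it suffices to show that the indicator of $s_i^I=j$ has norm at most $B$ as a function of the names. For $B_k$, the indicator depends on just one name.

For $A_k$, consider the pattern of equalities among the $6K$ entries of the cards. It determines which supported windows coincide, what their weights are, and which follow which. For a fixed pattern, $F_k(w)$ is therefore either $o$ or a fixed entry of a fixed card. The indicator then agrees with a function of one name.

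The indicator that two entries $v,v'$ are equal is $\mathbb E[\xi(v)\xi(v')]$, for a uniformly random $\xi:V\to\{\pm1\}$. It has norm at most $1$, and its complement has norm at most $2$. There are at most $36K^2$ pairs of entries. Summing over all patterns gives norm at most $(1+2)^{36K^2}=B$, which proves the claim.

**Equilibria reveal an end.** In any $\epsilon$-WSNE the cards $c_k$ are independent. Suppose that $k$ is forced to $v$. For each $i\in A_k$, action $s_i^v$ then beats every other action by at least $\beta\gamma/3>\epsilon$, so $A_k$ plays $\mathbf s^v$. By the same reasoning $B_k$ plays $\mathbf s^{\mathrm{msg}(v)}$, and $c_k$ is the true card of $v$.

Lemma 2 now shows that some $A_k$ plays $\mathbf s^v$ with $v$ within distance $8$ of an end. The strategies of $A_1,\dots,A_K$ thus give a list of at most $K$ vertices, one of which is near an end.

Such a list can also be read from an $\frac{\epsilon^2}{8N\lambda}$-ANE when the statistics are $\lambda$-Lipschitz. Each player puts probability at most $\epsilon/(4N\lambda)$ on actions more than $\epsilon/2$ below her best response. Moving this probability to best responses changes each payoff by at most $\epsilon/4$, and so yields an $\epsilon$-WSNE. In the original profile, some $A_k$ is therefore within expected Hamming distance $\epsilon/(4\lambda)<\gamma/\lambda$ of $\mathbf s^v$, with $v$ near an end. Shattered profiles are at least $2\gamma/\lambda$ apart, so it suffices to list the nearest one for each group.

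**Queries.** Let the line instance be a uniformly random Hamiltonian path on $V=[d]$ starting at $o=1$. Let $\mathcal M=V$ and let $\mathrm{msg}$ be the identity.

At a pure profile, each $B_k$ has at most two possible names, and these do not depend on the path. A payoff query can therefore be answered with $O(K)$ calls to $S$ and $P$. Given the list above, $O(K)$ further calls include a call to $S$ at the last vertex.

Consider an algorithm making $q<d-1$ calls. Until it calls $S$ at the last vertex, the known edges divide $V$ into at least $d-q$ segments. Conditioned on the answers, the segments other than that of $o$ occur in uniformly random order. Each call therefore succeeds with probability at most $1/(d-q-1)$. Overall success with probability $2/3$ requires $q=\Omega(d)$.

**Communication.** Take an instance of the problem in Theorem 1, and modify its graph of present edges as follows. Add a loop at every isolated vertex that is not a defect, and delete all edges at defects. Then replace each vertex by a directed path on $20$ vertices. The result is a line instance, whose origin is the first vertex of the path replacing vertex $1$. Each of its ends comes from a defect or a neighbor of one.

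Since $H$ has bounded degree, the true card of $v$ is determined by the symbols on a fixed set of $O(1)$ edges of $H$. Let $\mathrm{msg}(v)$ consist of $v$ and Bob's symbols on those edges. Alice defines $\mathrm{card}$ by combining the symbols in a message with her own. Both $|V|$ and $|\mathcal M|$ are $O(D)$, so we may take $D=\Omega(d)$.

Alice knows the payoffs of the groups $A_k$, and Bob knows all other payoffs, so together they can simulate any protocol for the game. Alice then holds the list of $K$ vertices, and $O(K\log D)$ further bits locate a defect. Theorem 1 gives the bound. ∎

*Proof (Theorem 3(ii)).* Let $\eta=\epsilon/12$, and let $\mathcal C$ be the cover from Lemma 1 on all $m^N$ profiles.

For communication, each player announces, for each action, a member of $\mathcal C$ within $\eta$ of $g_{ij}$. All players compute the same exact equilibrium of the announced game. It is a $2\eta$-WSNE of the true game.

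For queries we use halving, as in [17]. Keep a list $\mathcal C_{ij}$ for each player and action, initially equal to $\mathcal C$. Let $\hat u_{ij}(\mathbf p)$ be the lower median of $g(j,\mathbf p_{-i})$ over $g\in\mathcal C_{ij}$. This is continuous in $\mathbf p$. By Kakutani's theorem, there is a profile $\mathbf p$ in which every player $i$ uses only actions maximizing $\hat u_{ij}(\mathbf p)$.

Estimate every $u_i(j,\mathbf p_{-i})$ to within $\eta$ by sampling. If each median is within $2\eta$ of its estimate, then $\mathbf p$ is a $6\eta$-WSNE. Otherwise, delete all candidates that miss their estimates by more than $2\eta$, and repeat. A candidate within $\eta$ of $g_{ij}$ is never deleted, and some list loses at least half of its members.

There are at most $Nm\log|\mathcal C|+1$ rounds. Since the dimension is at most $m^n$, polynomially many samples per round make all estimates correct with probability at least $9/10$.

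Both procedures produce an $(\epsilon/2)$-WSNE $\mathbf p$. For the last assertion, sample $\mathbf a$ from $\mathbf p$, as in [2]. By McDiarmid's inequality, each $u_i(j,\mathbf a_{-i})$ differs from its mean by more than $\epsilon/4$ with probability at most
$$2e^{-\epsilon^2/(8N\lambda^2)}\le\frac1{10mN}.$$
A union bound completes the proof. ∎

*Remark 1.* The proof of (i) decodes each group separately. It is unchanged if the groups have different sizes and different classes of statistics, with $d$ the least of their dimensions.

**Corollary 1.** *Fix $m$, and let $\mathcal F_n$ be a class of statistics for each $n$. The following are equivalent.*

- *For all fixed $r$ and $\epsilon$, the query complexity of $\epsilon$-WSNEs in $\mathcal G_r(\mathcal F_n)$ is polynomial in $n$.*
- *The same holds for the communication complexity.*
- *For every fixed $\eta$, members of $\mathcal F_n$ can be specified to uniform accuracy $\eta$ by $\mathrm{poly}(n)$ bits.*

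*Proof.* Each statement is equivalent to $\mathrm{fat}_\gamma(\mathcal F_n)$ being polynomial for every fixed $\gamma$. For the first two, apply Theorem 3. For the third, use Theorem 2 and the fact that accuracy $\gamma/2$ requires at least $\mathrm{fat}_\gamma(\mathcal F_n)$ bits. ∎

### 3.2 Query Complexity Independent of the Number of Players

When influences are $O(1/n)$, the polynomial factor in Theorem 3 hides a further distinction.

**Definition 3 (Pollable Classes).** A statistic $f$ is *$(\ell,\epsilon)$-pollable* if there is a $[0,1]$-valued function $\phi$ such that, for every $\mathbf a$,
$$\mathbb E\,\big|\phi(i_1,a_{i_1},\dots,i_\ell,a_{i_\ell})-f(\mathbf a)\big|\le\epsilon,$$
where $i_1,\dots,i_\ell$ are independent uniformly random players. A sequence of classes $(\mathcal F_n)$ is *pollable* if for every $\epsilon$ a single $\ell$ works for all $n$ and all $f\in\mathcal F_n$.

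**Theorem 4.** *Fix $m$ and $L\ge1$, and let $\mathcal F_n$ be a class of $(L/n)$-Lipschitz statistics for each $n$. The following are equivalent.*

*(a) For all fixed $r$ and $\epsilon$, the randomized query complexity of $\epsilon$-ANEs in $\mathcal G_r(\mathcal F_n)$ is bounded in $n$.*

*(b) For all fixed $r$ and $\epsilon$ and all large $n$, a deterministic algorithm finds $\epsilon$-PNEs in $\mathcal G_r(\mathcal F_n)$ with $O(1)$ queries and $O(n)$ arithmetic operations.*

*(c) For every fixed $\gamma$, $\mathrm{fat}_\gamma(\mathcal F_n)$ is bounded in $n$.*

*Every pollable sequence satisfies these conditions. If each $\mathcal F_n$ is closed under permuting the players, the conditions hold only if the sequence is pollable.*

Closure under permutations is a property of the class, and the individual statistics need not be symmetric.

A poll estimates any average of bounded functions of single players' actions. Hence (b), with $r=1$, covers $O(1/n)$-Lipschitz polymatrix games and anonymous games. It also covers games in which each player responds in a Lipschitz manner to boundedly many such averages of her own.

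The assertions about polling are proved in Appendix C. The algorithm reverses the reduction of [14]. It treats the game as a population game, and splits the populations whenever this description fails. The refinement is in the spirit of weak regularity [13].

*Proof.* Clearly (b) implies (a). Theorem 3(i) shows that (a) implies (c), because $N\lambda=rL$ is constant. Now assume (c), and put
$$\lambda=\frac Ln,\qquad\Lambda=N\lambda,\qquad\delta=\frac{\epsilon^3}{512\Lambda},\qquad\eta=\frac\delta{8m}.$$

A *table* for $\mathbf a$ is an array $z$ of multiples of $\eta$ in $[0,1]$ with $|z_{ij}-u_i(j,\mathbf a_{-i})|\le2\eta$. To compute one, divide the players into $\lceil\Lambda/\eta\rceil$ batches of size at most $\lceil\eta/\lambda\rceil$. For each batch and each action $j$, move that whole batch to $j$, query, and round down. This takes $O(1)$ queries.

The algorithm keeps a partition of the players into *populations*, beginning with a single one. Write $\bar z_{ij}$ for the average of $z_{i'j}$ over the population of $i$.

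**Claim (Appendix B).** *Suppose there are $M$ populations and $\lambda mM\le\eta$. By computing a number of tables bounded in terms of $M,m,\Lambda,\eta$, one can find a pure profile $\mathbf a$ with a table $z$ such that*
$$\bar z_{i,a_i}\ge\max_j\bar z_{ij}-12\eta\qquad\text{for every }i.$$

Repeat the following steps.

- **A.** Find $\mathbf a$ and $z$ as in the claim.
- **B.** If $\sum_{i,j}(z_{ij}-\bar z_{ij})^2\le\delta N$, move each player with $\max_j|z_{ij}-\bar z_{ij}|>\epsilon/8$ to an action maximizing $z_{ij}$. Output the resulting profile.
- **C.** Otherwise, refine the partition according to the rows of $z$.

**Correctness.** Step B moves at most $64\delta N/\epsilon^2=\epsilon/(8\lambda)$ players, so it changes the payoff of each action by at most $\epsilon/8$. Every player's final action is within $12\eta+\epsilon/4$ of the maximum in her row of $z$. Her final regret is therefore at most $16\eta+\epsilon/2\le\epsilon$.

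**Termination.** Assume $\lambda\le\eta$, and suppose Step C is executed $q$ times. Let $\mathbf a^t$ and $z^t$ be the profile and table of round $t$, and put $e^t=z^t-\bar z^t$. The array $e^t$ has mean zero on each population of round $t$, and it is constant on each population of round $t+1$. For a uniformly random player $i$ and a fixed action $j$, the values $e^t_{ij}$ are thus martingale differences bounded by $1$.

Let $\mathcal C$ be the $\eta$-cover from Lemma 1 on $\mathbf a^1,\dots,\mathbf a^q$. Each sequence $(z^t_{ij})_t$ is within $2\eta+\lambda$ of $(g_{ij}(\mathbf a^t))_t$, and hence within $4\eta$ of a member of $\mathcal C$. Since $e^t$ is orthogonal to $\bar z^t$,
$$\delta q<\sum_j\mathbb E_i\sum_te^t_{ij}z^t_{ij}\le4m\eta q+\sum_j\mathbb E_i\max_{g\in\mathcal C}\sum_te^t_{ij}\,g(\mathbf a^t)\le\frac{\delta q}2+m\sqrt{2q\ln|\mathcal C|}.$$
The last step is the Azuma–Hoeffding bound on the expected maximum of finitely many martingales.

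It follows that $q<8m^2\delta^{-2}\ln|\mathcal C|$. By (c) and Lemma 1, $\ln|\mathcal C|$ is polylogarithmic in $q$, uniformly in $n$. So $q$ is at most a constant $q_0$, and $M\le(1+1/\eta)^{mq_0}$ throughout. For large $n$, the hypothesis of the claim therefore holds in every round. The algorithm computes $O(1)$ tables, each with $O(n)$ operations. ∎

### 3.3 Multi-Lipschitz Games

In a Multi-Lipschitz game [14], player $i$ can change any other player's payoff by at most $\lambda_i$. Goldberg and Katzman transfer algorithms to these games through the sum of the $\lambda_i$. Theorem 3 gives bounds that reflect the whole vector of influences.

Let $\kappa(x)$ be the least number of players whose removal leaves total influence at most $x$.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. For any $\lambda_1,\dots,\lambda_N$, the query and communication complexities of $\epsilon$-WSNEs in binary-action Multi-Lipschitz games are at most*
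$$2^{\kappa(\epsilon/100)}\,\mathrm{poly}(N/\epsilon).$$
*If $\epsilon\le1/C'$ and $\kappa(C'\epsilon)\ge C'$, both are at least $2^{\Omega(\kappa(C'\epsilon))}$.*

*Proof.* For the upper bound, use one group and the class of all statistics with the given influences. Two $\gamma$-shattered profiles must differ on the $\kappa(\gamma)$ removed players. So the dimension is at most $2^{\kappa(\gamma)}$, and Theorem 3(ii) applies.

For the lower bound, let $x=C'\epsilon$ and $\kappa=\kappa(x)$. We first find at least $\kappa/2$ disjoint blocks of players, each of total influence at least $x/\kappa$. If $\kappa$ players each have that much influence, use singletons. Otherwise, the players of influence below $x/\kappa$ have total influence above $x$. Pack them greedily into blocks of influence in $[x/\kappa,2x/\kappa)$. Less than $x/\kappa$ is left over, so there are at least $\kappa/2$ blocks.

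Form $r_0$ groups, each containing $b\ge\kappa/(4r_0)$ blocks, and distribute the other players arbitrarily. By the Gilbert–Varshamov bound, each group has at least $2^{b/6}$ profiles that are constant on blocks and pairwise differ on at least $b/4$ blocks. Their distances in the Hamming metric weighted by the $\lambda_i$ are at least $x/(16r_0)$.

The distance to any subset of these profiles, truncated at $1$, is a statistic with the given influences. These statistics shatter the profiles at scale $x/(32r_0)$, which is at least $C\epsilon$ for large $C'$. The operations of Definition 1 preserve the influences, so Theorem 3(i) and Remark 1 apply. ∎

When all $\lambda_i$ equal $\lambda$ and $N$ is large, the lower bound is $2^{\Omega(N)}$ for every $\epsilon\le\min\{1,N\lambda\}/(2C')$. This covers pure equilibria with $\epsilon$ a small constant multiple of $N\lambda$, in the range left open in [14].

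## 4 Further Directions

The bound in Theorem 4(b) is roughly doubly exponential in the dimension, whereas the lower bound is linear, and the correct dependence remains to be found. We also do not know how few groups suffice in Theorem 3. For statistics that are not Lipschitz, our lower bound concerns only well supported equilibria, and ordinary approximate equilibria may be governed by a noise-tolerant dimension. Finally, one may ask for a computational counterpart of Theorem 4, identifying the concisely represented classes of $O(1/n)$-Lipschitz statistics that admit polynomial-time approximation schemes.

## A Proof of Lemma 1: Covering the Payoff Functions

Applying Theorem 2 to each group gives an $(\eta/2)$-cover $\mathcal C_0$ of $\mathcal F^{[0]}$. Let $\xi=\eta/(4r)$. By discretizing the domain and range, the functions $\psi$ of Definition 1 have a uniform $\xi$-net $\Psi$ with $\log|\Psi|\le(1/\xi)^{O(r)}$.

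Suppose $\mathcal C_s$ is an $\eta_s$-cover of $\mathcal F^{[s]}$, and take a convex combination in $\mathcal F^{[s+1]}$. Sample $t=\lceil\xi^{-2}\log(4q)\rceil$ of its terms. By Hoeffding's inequality, with positive probability their average is within $\xi$ of the combination on all $q$ profiles.

In each sampled term, replace the arguments by members of $\mathcal C_s$, and then replace $\psi$ by a member of $\Psi$. The resulting averages form an $(\eta_s+2\xi)$-cover $\mathcal C_{s+1}$ with
$$\log|\mathcal C_{s+1}|\le t\,\big(r\log|\mathcal C_s|+\log|\Psi|\big).$$
After $r$ steps the error is $\eta$, and the size is as stated. ∎

## B Solving the Population Game

We prove the claim used in Theorem 4. Let $y$ assign a distribution $y_P$ on $[m]$ to each population $P$. Define a pure profile $\mathbf a(y)$ by giving the $t$-th member of $P$ the least action $j$ with
$$y_{P1}+\dots+y_{Pj}\ge t/|P|.$$
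This action lies in the support of $y_P$. Let $U_{Pj}(y)$ be the average of $u_i(j,\mathbf a(y)_{-i})$ over $i\in P$.

Put $R=\lceil\Lambda m^2/\eta\rceil$. If $\|y-y'\|_\infty\le1/R$, the corresponding partial sums differ by at most $m/R$. So $\mathbf a(y)$ and $\mathbf a(y')$ differ on at most $m^2N/R+mM$ players, and
$$\|U(y)-U(y')\|_\infty\le2\eta.$$

Call $y$ a *grid point* if its entries are multiples of $1/R$. Rounding entries up or down takes any $y$ to a grid point at distance less than $1/R$, without enlarging its support. Let $\tilde U(y)$ be the average of $U(y')$ over grid points $y'$, with weights proportional to $\max\{0,\,1/R-\|y-y'\|_\infty\}$. Then $\tilde U$ is continuous and within $2\eta$ of $U$.

By Kakutani's theorem, there is a $y^*$ such that each $y^*_P$ is supported on actions maximizing $\tilde U_{Pj}(y^*)$. Round $y^*$ to a grid point $y'$. The population averages of any table for $\mathbf a(y')$ are within $2\eta$ of $U(y')$, and hence within $6\eta$ of $\tilde U(y^*)$. So $\mathbf a(y')$ satisfies the required inequality. It suffices to try all grid points, of which there are at most $(R+1)^{mM}$. ∎

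## C Dimension and Polling

**Claim.** *A pollable sequence satisfies condition (c) of Theorem 4.*

*Proof.* Suppose every statistic is $(\ell,\gamma/2)$-pollable and that $\mathbf s^1,\dots,\mathbf s^d$ are $\gamma$-shattered. For uniform $\sigma$,
$$\gamma d\le\mathbb E_\sigma\sum_t\sigma_tf_\sigma(\mathbf s^t).$$
Replacing each $f_\sigma$ by the expectation of its estimator costs at most $\gamma d/2$.

A fixed choice of polled players divides $[d]$ into at most $m^\ell$ classes $X$, according to their actions in $\mathbf s^t$. Every estimator is constant on each class. The remaining expectation is therefore at most the average, over polls, of
$$\sum_X\mathbb E_\sigma\Big|\sum_{t\in X}\sigma_t\Big|\le\sum_X\sqrt{|X|}\le\sqrt{m^\ell d}.$$
Hence $d\le4m^\ell/\gamma^2$. ∎

**Claim.** *For all $d,m,L,\epsilon$ there is an $\ell$ with the following property. If an $(L/n)$-Lipschitz statistic $f$ is not $(\ell,\epsilon)$-pollable, then its images under permutations of the players $(\epsilon/16)$-shatter $d$ profiles.*

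This gives the last assertion of Theorem 4.

*Proof.* By the minimax theorem, there is a distribution on profiles under which every estimator polling $\ell$ players has expected error above $\epsilon$.

**Removing correlations.** We use the conditioning argument of [25]. Consider the entropy of a random player's action, given her identity and the first $s$ results of the poll. It lies in $[0,\ln m]$ and is nonincreasing in $s$. For some $s<\ell$, the next result therefore lowers it by at most $(\ln m)/\ell$.

Let $\nu$ be the posterior distribution on profiles after $s$ results. The decrease in entropy is the expected mutual information, under $\nu$, between the actions of two random players. Let $\zeta(\nu)$ be the average, over ordered pairs of players, of the total variation distance between their joint law and the product of their marginals. Pinsker's inequality gives
$$\mathbb E\,\zeta(\nu)\le\sqrt{(\ln m)/(2\ell)}.$$

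The posterior mean $b=\mathbb E_\nu f$ is an estimator, so $\mathbb E_\nu|f-b|$ exceeds $\epsilon$ on average. It therefore exceeds $\epsilon/2$ with probability above $\epsilon/2$. By Markov's inequality, some posterior satisfies both
$$\mathbb E_\nu|f-b|>\epsilon/2\qquad\text{and}\qquad\zeta(\nu)\le\epsilon^{-1}\sqrt{2(\ln m)/\ell}.$$
Fix this posterior. Each of the events $f\ge b+\epsilon/8$ and $f\le b-\epsilon/8$ has probability at least $\epsilon/8$ under it.

**Shattering.** Draw $\mathbf a^1,\dots,\mathbf a^d$ independently from $\nu$. For $x\in[m]^d$, let $\pi_x$ be the fraction of players $i$ with $(a^1_i,\dots,a^d_i)=x$. Then
$$\operatorname{Var}\pi_x=\mathbb E_{i,i'}\Big[\prod_t\nu(a_i=a_{i'}=x_t)-\prod_t\nu(a_i=x_t)\,\nu(a_{i'}=x_t)\Big]\le d\,\zeta(\nu).$$
Thus $\mathbb E\|\pi-\mathbb E\pi\|_1\le m^d\sqrt{d\,\zeta(\nu)}$.

Call the tuple *typical* if $\|\pi-\mathbb E\pi\|_1\le\epsilon/(16L)$. For $\ell$ large in terms of $d,m,L,\epsilon$, the tuple is atypical with probability below $(\epsilon/8)^d$. So for every $\sigma\in\{\pm1\}^d$, some typical tuple satisfies
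$$\sigma_t(f(\mathbf a^t)-b)\ge\epsilon/8\qquad\text{for all }t.$$

Fix one typical tuple. A permutation of the players makes it agree with any other typical tuple outside at most $\epsilon n/(16L)$ players, simultaneously in all $d$ profiles. Those players change $f$ by at most $\epsilon/16$. The permuted copies of $f$ therefore realize every sign pattern on the fixed tuple, with margin $\epsilon/16$ around the level $b$. ∎
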